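# Absolute Approximation of Tukey Depth: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the bounds of Chen, Morin, and Wagner on the probability that a random projection approximates Tukey depth to within a given additive error, for points in general position. Both bounds follow from one rotation of a hyperplane and Pascal's rule. When $r\ge1$ points are sampled from $n$, the error allowed is $\sigma$, and $n>2\sigma+r$, the factor $2^r/r!$ in their second bound is replaced by $2$.

*Keywords:* Tukey depth, computational geometry, deletion and contraction

## 1. Introduction

Let $S$ be a set of $n$ points and $p$ a further point in $\mathbb{R}^d$. The *Tukey depth* $\operatorname{depth}(p,S)$ is the least number of points of $S$ in a closed halfspace whose boundary passes through $p$ [11]. Computing it is NP-hard when $d$ is part of the input [7], so one often settles for the depth in a low-dimensional projection.

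We assume *general position* throughout: any $d$ or fewer of the vectors $x-p$, $x\in S$, are linearly independent. For $n\ge d$ this follows from the assumption in [3] that no hyperplane contains $d+1$ points of $S\cup\{p\}$.

For $1\le k\le d$ and a set $Q$ of $d-k$ points of $S$, project $p$ and $S\setminus Q$ orthogonally onto a $k$-flat orthogonal to the affine hull of $Q\cup\{p\}$. We write $\operatorname{depth}_Q(p,S)$ for the depth of the image of $p$ among the images of $S\setminus Q$, counted with multiplicity. As in [3, Section 1.2], the points of $Q$ are not counted. The question is how often a random $Q$ gives nearly the true depth.

### 1.1. Related Work

Rousseeuw and Struyf [10] proposed sampling $Q$ with $k=1$. Chen, Morin, and Wagner [3] extended the method to larger $k$ and proved Theorems 1 and 2 below. They first dualize to a hyperplane arrangement. For Theorem 1 they then apply a projective transformation and count bases of linear programs by solving a system of sampling identities. This count is due to Clarkson [4] (see also [9, 6]). For Theorem 2 they use a separate induction on the dimension, following Welzl [12] (see also [2]). That induction counts flats repeatedly, which costs a factor of $(d-k)!$.

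Aichholzer, García, Orden, and Ramos [1] showed that $n$ points in general position in $\mathbb{R}^m$ have at least $(m+1)\binom{j+m}{m}$ $(\le j)$-facets when $j<\lfloor n/(m+1)\rfloor$. After a projective transformation, this gives Theorem 1 with an extra factor of $d$, which is a better constant than ours for $k=1$ and $d\ge 3$. Their induction is the closest to ours. It uses the centerpoint theorem to choose a simplex, deletes the vertices, projects from each subset of them, and sums the resulting counts. The preprint [13] states the same facet bound for a wider range of $j$, using induction on the dimension and an encoding of facets by integer sequences. We have seen only excerpts of it and do not rely on it.

Dyckerhoff and Mozharovskyi [5] compute the depth exactly by minimizing over all $Q$. Their method rests on the existence of a set $Q$ with no error.

### 1.2. New Results

We give a single proof for the following two theorems of [3]. In each statement $\sigma$ is an integer, and $Q$ is chosen uniformly among the subsets of $S$ of the given size.

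**Theorem 1.** *Let $S$ and $p$ be in general position in $\mathbb{R}^d$, let $|Q|=d-1$, and let $0\le\sigma\le\lfloor n/d\rfloor-1$. Then*

$$\Pr\{\operatorname{depth}_Q(p,S)\le\operatorname{depth}(p,S)+\sigma\}\ \ge\ \frac{\binom{\sigma+d-1}{d-1}}{\binom{n}{d-1}}.$$

**Theorem 2.** *Let $S$ and $p$ be in general position in $\mathbb{R}^d$, let $|Q|=d-k$ with $1\le k\le d$ and $n\ge d-k+2$, and let $0\le\sigma\le\lfloor n/2\rfloor-1$. Then*

$$\Pr\{\operatorname{depth}_Q(p,S)\le\operatorname{depth}(p,S)+\sigma\}\ \ge\ \frac{2^{d-k}\binom{\sigma+d-k}{d-k}}{(d-k)!\binom{n}{d-k}}.$$

The condition $n\ge d-k+2$ holds whenever $n>d$. It is not written in [3], but some such condition is needed: for $n=d=4$ and $k=\sigma=1$ the right-hand side is $4/3$. In the two omitted cases, $n=d-k$ and $n=d-k+1$, the probability is $1$ (Section 3.2). We therefore obtain the inequality of [3] whenever its right-hand side is at most $1$.

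Both theorems follow from one statement, which has no upper limit on $\sigma$.

**Theorem 3.** *Let $S$ and $p$ be in general position in $\mathbb{R}^d$, let $|Q|=r$ with $1\le r<d$ and $r\le n$, and let $\sigma\ge0$. If $n>2\sigma+r$, then*

$$\Pr\{\operatorname{depth}_Q(p,S)\le\operatorname{depth}(p,S)+\sigma\}\ \ge\ \frac{2\binom{\sigma+r}{r}}{\binom{n}{r}}.$$

*Otherwise this probability is $1$.*

The idea is as follows. Rotate an optimal hyperplane about $p$ until it meets a point $x$. Putting $x$ into $Q$ uses up one of the $r$ sample points and adds no error. Discarding $x$ uses up no sample point and adds at most one unit of error. The two choices lead to disjoint families of samples, so their numbers add as in Pascal's rule.

Deletion and contraction is a standard way of counting in arrangements [14], and our rotation is the primal form of Welzl's two-sided line argument [12], [3, Proposition 2.1]. What is new here, to our knowledge, is applying the recursion to depth itself, one point at a time. This makes duality, linear programming bases, centerpoints, and corrections for multiple counting unnecessary. None of the results cited above is used in the proofs.

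Section 2 contains the counting argument. Section 3 derives the theorems from it.

## 2. Deletion and Contraction

**Depth of vectors.** Move $p$ to the origin. For a finite family $X$ of vectors in a Euclidean space $V$, put

$$D(X)=\min_{u\in V\setminus\{0\}}|\{x\in X: u\cdot x\ge0\}|.$$

If $X$ has no zero vector, the minimum is attained by some $u$ orthogonal to no member of $X$, because a small perturbation of $u$ keeps negative products negative. Comparing such a $u$ with $-u$ also gives $D(X)\le|X|/2$.

**Deletion.** We write $X-x$ for $X$ with $x$ removed. Each count in the definition of $D$ drops by $0$ or $1$, so

$$D(X-x)\le D(X)\le D(X-x)+1.\tag{1}$$

**Contraction.** For $Q\subseteq X$, let $X/Q$ be the family of orthogonal projections of the members of $X\setminus Q$ onto $Q^\perp$, regarded as vectors of the space $Q^\perp$. Projected vectors keep their names. Thus $D(S)=\operatorname{depth}(p,S)$ and $D(S/Q)=\operatorname{depth}_Q(p,S)$. For $x\notin Q$ we have

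$$(X/x)/Q=X/(Q\cup\{x\}),\qquad (X-x)/Q=(X/Q)-x.$$

If $X$ is in general position in dimension $d\ge 2$, then so is $X-x$, and $X/x$ is in general position in dimension $d-1$.

The first lemma contains all of the geometry.

**Lemma 1.** *Any $n\ge2$ vectors $X$ in general position in dimension $d\ge2$ can be ordered $x_1,\dots,x_n$ so that*

$$D(X/x_j)\le D(X)+\min\{j-1,\,n-j\}\qquad\text{for all }j.$$

*Proof.* Let $u$ attain $D(X)$ and be orthogonal to no member of $X$. No two members of $X$ are parallel, so the vectors $x/(u\cdot x)$ are distinct. Hence, for a generic $w$, the numbers $(w\cdot x)/(u\cdot x)$ are distinct. Call them $t_1<\dots<t_n$ and order $X$ accordingly. The vector $v=w-t_ju$ satisfies

$$v\cdot x_i=(t_i-t_j)(u\cdot x_i).$$

So $v$ is a nonzero vector of $x_j^\perp$, and both $v$ and $-v$ compete in the minimum defining $D(X/x_j)$. Now $v$ has the same sign as $u$ on every $x_i$ with $i>j$, so it is nonnegative on at most $D(X)+j-1$ members of $X-x_j$. Likewise $-v$ has the same sign as $u$ on every $x_i$ with $i<j$, which gives the bound $D(X)+n-j$. □

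Call $Q\subseteq X$ *$\sigma$-good for $X$* if $D(X/Q)\le D(X)+\sigma$.

**Lemma 2.** *Let $X$ consist of $n$ vectors in general position in dimension $d$. If $1\le r<d$, $\sigma\ge0$, and $n>2\sigma+r$, then at least $2\binom{\sigma+r}{r}$ subsets of size $r$ are $\sigma$-good for $X$.*

*Proof.* We use induction on $n$, with $X$ ordered as in Lemma 1. If $r=1$, the first $\sigma+1$ and the last $\sigma+1$ vectors give $2(\sigma+1)$ distinct $\sigma$-good singletons. This case includes the smallest value, $n=2$.

Now let $r\ge2$ and $x=x_1$, so that $D(X/x)\le D(X)$.

*Sets containing $x$.* Since $n-1>2\sigma+(r-1)$ and $1\le r-1<d-1$, induction gives $2\binom{\sigma+r-1}{r-1}$ sets $R$ of size $r-1$ that are $\sigma$-good for $X/x$. Each $R\cup\{x\}$ is $\sigma$-good for $X$, because

$$D(X/(R\cup\{x\}))\le D(X/x)+\sigma\le D(X)+\sigma.$$

*Sets avoiding $x$.* There are at least $2\binom{\sigma+r-1}{r}$ sets $Q$ of size $r$ that are $(\sigma-1)$-good for $X-x$. For $\sigma=0$ this number is zero, and for $\sigma\ge1$ induction applies since $n-1>2(\sigma-1)+r$. Each such $Q$ is $\sigma$-good for $X$, because (1), used twice, gives

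$$D(X/Q)\le D((X-x)/Q)+1\le D(X-x)+\sigma\le D(X)+\sigma.$$

The two families are disjoint, and $2\binom{\sigma+r-1}{r-1}+2\binom{\sigma+r-1}{r}=2\binom{\sigma+r}{r}$. □

## 3. Approximations for Tukey Depth

*Proof (of Theorem 3).* If $n>2\sigma+r$, divide the count in Lemma 2 by $\binom nr$. Otherwise every $S/Q$ consists of $n-r\le2\sigma$ nonzero vectors, so $D(S/Q)\le\sigma$ and every $Q$ is $\sigma$-good. □

Write $r=d-k$ and $B=\binom{\sigma+r}{r}/\binom nr$. For $r=0$ nothing is projected, and both sides in Theorems 1 and 2 equal $1$. For $r\ge1$, Theorem 3 shows that the probability of success is at least

$$\min\{1,\,2B\}.\tag{2}$$

It remains to compare the two stated bounds with (2).

### 3.1. Projection onto a Line

*Proof (of Theorem 1).* Here $r=d-1$ and the stated bound is $B$. It is at most $1$, since $n\ge d(\sigma+1)\ge\sigma+r$. □

### 3.2. Projection onto a $k$-Flat

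*Proof (of Theorem 2).* The stated bound is $(2^r/r!)B$. It is at most $2B$, since $r!\ge2^{r-1}$. To see that it is at most $1$, write it as

$$\prod_{i=1}^{r}\frac{2(\sigma+i)}{i(n-i+1)}.$$

The hypotheses $2\sigma\le n-2$ and $r\le n-2$ give, for $1\le i\le r$,

$$2(\sigma+i)\le n+2i-2=i(n-i+1)-(i-1)(n-i-2)\le i(n-i+1).$$

So every factor is at most $1$. □

In the omitted cases $n\in\{r,r+1\}$, the family $S/Q$ is empty or consists of one nonzero vector. Its depth is $0$, so the probability is $1$, as claimed in Section 1.2.

### 3.3. Repeated Sampling

No sample underestimates the depth. To see this, let $u\in Q^\perp$ attain $D(S/Q)$, and choose $w$ with $w\cdot q=-1$ for all $q\in Q$. For small $\epsilon>0$, the vector $u+\epsilon w$ is negative on $Q$ and on every point where $u$ is negative. Hence $D(S)\le D(S/Q)$.

Since $B\ge((\sigma+1)/n)^r$, it follows from (2) that, for $1\le k<d$, the smallest value among

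$$s=\left\lceil\frac12\left(\frac{n}{\sigma+1}\right)^{d-k}\right\rceil$$

independent samples has error at most $\sigma$ with probability at least $1-1/e$. The corresponding estimate in [3, Equation (9)] is $\left(\frac{d-k}{2}\right)^{d-k}\left(\frac n\sigma\right)^{d-k}$ samples.

## 4. Concluding Remarks

For points in general position, this paper has

1. derived both probability bounds of Chen, Morin, and Wagner from one elementary induction; and
2. replaced the factor $2^{d-k}/(d-k)!$ in the second bound by $2$ when $k<d$ and $n>2\sigma+d-k$, and shown that every sample succeeds for smaller $n$.

The constant $2$ is exact for $d=2$: if $X$ lies in an open halfplane and $n\ge2\sigma+2$, precisely $2(\sigma+1)$ singletons are $\sigma$-good. We do not determine the best constant in higher dimensions.
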